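# A Short Regret Analysis for Neural Contextual Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural contextual bandits learn a non-linear reward function from feedback that an adversary may corrupt. For this setting, Qi, Ban, Banerjee and He introduced R-NeuralUCB and stated a regret bound of $\widetilde{\mathcal O}(\widetilde d\sqrt T+C\widetilde d/\beta)$, with an unknown corruption level $C$ and no arm separateness assumption. We give a short proof of their theorem. One contraction argument replaces every trained network by a ridge regression, after which the regret follows from one chain of inequalities and one potential sum. The only facts quoted about networks are two standard estimates near initialization. The proof accounts for sample weights that are chosen after the noise is observed, and it removes the smallest kernel eigenvalue from the width requirement.

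## 1 Introduction

A contextual bandit learner repeatedly selects an arm and observes its reward. If the rewards can be corrupted, a natural defense is to give uncertain samples little weight. R-NeuralUCB [8] applies this defense to neural bandits, training a separately weighted network for each candidate arm. Its guarantee, Theorem 5.6 of [8], is derived in Appendices C, D and G of that paper, and we know of no other proof. The derivation uses an interpolating parameter, two families of confidence ellipsoids, auxiliary Gradient Descent (GD) sequences, and potential sums for four covariance matrices.

We show that most of this apparatus can be dropped. Each prediction is, up to a negligible error, a linear combination of past rewards, so its error splits into bias, noise and corruption. Our contributions are the following:

- **A single linearization.** GD is a slightly perturbed contraction toward a ridge solution, whatever the weights and labels. One lemma therefore covers all arms, all rounds, and both corrupted and clean rewards.
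- **A direct regret analysis.** Cauchy–Schwarz bounds the bias, so no interpolating parameter or eigenvalue bound is needed. The corruption takes one line, and one potential sum finishes the proof.
- **Weights chosen in hindsight.** The weight of a sample depends on later rewards, so the self-normalized inequality invoked in [8, Lemma C.10] does not apply directly. We write the weights as an average of predictable indicators and use Jensen's inequality.

## 2 Related Works

**Bandits with Adversarial Corruptions.** He et al. [6] control corruptions in linear bandits through clipped inverse-uncertainty weights, and Ye et al. [10] extend the method to general function classes. Our corruption estimate (A.4) is their cancellation, in the arm-specific form designed in [8]. The optimism and potential arguments are standard [1].

**Neural Bandits and Confidence Bounds.** Zhou et al. [11] analyze neural bandits by comparing GD with ridge regression on Neural Tangent Kernel (NTK) features [7]. Lemma A.1 is a shortened, weighted version of that comparison. Our bias estimate is the usual one for kernel regression (e.g., [4]), applied to an approximate kernel. The noise estimate uses the method of mixtures [5, 1]. Wu [9] shows that time-uniform bounds can fail when past weights change over time, as they do under discounting.

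## 3 Problem Definition

In round $t\in[T]$, the learner selects $x_t$ from a list $\mathcal X_t$ of $K$ arms. Arms may repeat. The lists are fixed before the network is initialized, as the NTK estimates in [8] also require. The clean and observed rewards are
$$\widetilde r_t=h(x_t)+\xi_t,\qquad r_t=\widetilde r_t+c_t .$$
The noise $\xi_t$ is centered and $\nu$-sub-Gaussian given the initialization, the past and $x_t$. Both $h$ and $h(x_t)+c_t$ take values in $[0,1]$. The corruption $c_t$ is otherwise arbitrary.

**Learning Objective.** Let $x_t^*$ maximize $h$ on $\mathcal X_t$. The regret is $R(T)=\sum_tR_t$, where $R_t=h(x_t^*)-h(x_t)$.

**Corruption Level.** The learner does not know $C=\sum_t|c_t|$.

## 4 The Algorithm: R-NeuralUCB

**Network Structure.** The algorithm of [8] uses a ReLU network of depth $L\ge2$ and width $m$:
$$f(x;\theta)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \phi(x;\theta)=\nabla_\theta f(x;\theta)/\sqrt m .$$
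Let $\theta_0$ be the initialization and $\theta_{t-1}$ the network trained for the arm $x_t$. For $w\in[0,1]^{t-1}$, put
$$\Sigma_t(w)=\lambda I+\sum_{\tau<t}w_\tau\,\phi(x_\tau;\theta_{\tau-1})\phi(x_\tau;\theta_{\tau-1})^\top .$$
A scalar in place of $w$ denotes a constant vector, and $\|v\|_M^2=v^\top Mv$.

**Arm Weights.** Fix $\kappa\in(0,1)$, and define
$$s_t(x)=\|\phi(x;\theta_{t-1})\|_{\Sigma_t(\kappa^2)^{-1}},\qquad g_t=s_t(x_t),\qquad \mu_t=\min_{x\in\mathcal X_t}\|\phi(x;\theta_{t-1})\|_{\Sigma_t(1)^{-1}}. \tag{1}$$
In round $t$, the candidate $x$ gives sample $\tau<t$ the weight
$$w_\tau(x)=\min\{1,\alpha_t\,\mathsf{frac}_{\tau,t}(x)\},\qquad \mathsf{frac}_{\tau,t}(x)=\frac{\mu_t^2}{g_\tau s_t(x)}. \tag{2}$$
The scale $\alpha_t$ is set so that the smallest weight in the round equals $\kappa^2$. As written in [8], formula (1) refers to $\theta_{t-1}$ before $x_t$ is selected. Our proof holds equally if $\theta_0$ or any network trained by then is used there.

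**Model Training and Arm Selection.** For each $x\in\mathcal X_t$, run $J$ steps of GD from $\theta_0$, with step size $\eta$, on
$$\frac12\sum_{\tau<t}w_\tau(x)\big(f(x_\tau;\theta)-r_\tau\big)^2+\frac{m\lambda}2\|\theta-\theta_0\|^2 .$$
Call the result $\theta^x$, and let $\Sigma=\Sigma_t(w(x))$. The learner plays a maximizer of
$$U_t(x)=f(x;\theta^x)+\zeta\Big(\nu\sqrt{\log\det(\Sigma/\lambda)-2\log\delta}+\sqrt\lambda S\Big)\|\phi(x;\theta^x)\|_{\Sigma^{-1}} .$$
The constant $\zeta$ is unspecified in [8]. Any fixed $\zeta\ge5$ works below.

## 5 Theoretical Analysis

**Initialization and Contexts.** As in [8], we initialize $W_l=\mathrm{diag}(\Lambda_l,\Lambda_l)$ for $l<L$ and $W_L=(\Lambda_L,-\Lambda_L)$. The entries of the $\Lambda_l$ are independent, with law $\mathcal N(0,4/m)$ for $l<L$ and $\mathcal N(0,2/m)$ for $l=L$. Contexts have the form $(\bar x,1,\bar x,1)/2$ with $\|\bar x\|=1$. Hence $f(x;\theta_0)=0$.

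**The Corruption-free Model.** Repeat the training with the same past arms and weights, but with the rewards $\widetilde r_\tau$. Let $\widetilde U_t$ be the score computed from these networks, and let $\widetilde x_t$ maximize it.

**Definition 5.1** (NTK matrices). We index layers as in [11], so that the kernel has the depth of the network. Set $\Psi^1=\Theta^1=\langle x,x'\rangle$ and
$$\Psi^{l+1}=2\,\mathbb E[\sigma(u)\sigma(v)],\qquad \Theta^{l+1}=2\,\Theta^l\,\mathbb E[\sigma'(u)\sigma'(v)]+\Psi^{l+1},$$
where $u,v$ are standard Gaussians with correlation $\Psi^l$. Let $\Theta=\Theta^L$ and $H=(\Theta^L+\Psi^L)/2$. Write $\mathbf H$ for the matrix of $H$ on the $3T$ arms $(x_t,x_t^*,\widetilde x_t)_{t\le T}$. Let $\breve{\mathcal A}$ be the set of distinct arms among them, with kernel matrix $\breve{\mathbf H}$ and reward vector $\breve{\mathbf h}$. The effective dimension $\widetilde d$ is given by
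$$\Gamma:=\log\det(I+\mathbf H/\lambda)=\widetilde d\,\log(1+TK/\lambda).$$

Both $\Psi^L$ and $\Theta^L-\Psi^L$ are positive semidefinite kernels, the latter by the Schur product theorem. The recursion therefore gives
$$H\preceq\Theta\preceq2H,\qquad \Theta(x,x)=L. \tag{3}$$

### 5.1 Regret Analysis for R-NeuralUCB

Let $\alpha=\max_t\alpha_t$ and $N=TL+\lambda^{-1}$. Following [8], let $\beta$ be the minimum of $\mathsf{frac}_{\tau,t}(x)$ over $\tau<t\le T$ and $x\in\{x_t,\widetilde x_t\}$.

**Theorem 5.2.** *Let $\delta,\kappa\in(0,1)$ and $\lambda\ge S^{-2}$. For a sufficiently large constant $c_0$, suppose that*
$$\eta\le\frac1{2mTL+m\lambda},\qquad J\ge\frac{c_0\log N}{\eta m\lambda},\qquad m\ge\big(N\log(3K/\delta)\big)^{c_0}.$$
*Then with probability at least $1-\delta$, whenever $S\ge\sqrt{2\breve{\mathbf h}^\top\breve{\mathbf H}^{-1}\breve{\mathbf h}}$,*
$$R(T)\le\mathcal O\Big(\big(\nu\sqrt{\Gamma-2\log\delta}+\sqrt\lambda S\big)\sqrt{T\Gamma/\kappa^2}\Big)+\mathcal O\Big(C\,\Gamma\min\{\alpha,\beta^{-1}\}\Big).$$
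*All constants depend only on $\zeta$.*

The proof is in Appendix A.

**Remark 5.3** (The corruption term). Theorem 5.6 of [8] takes $\kappa$ to be a constant and has the corruption term $\mathcal O(C\Gamma\kappa^2/\beta)$. That statement follows from the entry $\beta^{-1}$ of our minimum.

The entry $\alpha$ also recovers the explicit factor $\kappa^2$. Let $\beta_{\rm all}\le\beta$ be the same minimum taken over all candidates. By (2), $\alpha=\kappa^2/\beta_{\rm all}$, so we obtain $\mathcal O(C\Gamma\kappa^2/\beta_{\rm all})$ uniformly in $\kappa$. The step $\alpha\le\kappa^2/\beta$ in [8, Appendix C.3] amounts to reading $\beta$ as $\beta_{\rm all}$. The remaining reading, with $\beta$ as defined above and a constant uniform in $\kappa$, is false (Appendix B).

**Remark 5.4** (Width and training time). The width does not depend on $\kappa$, $S$ or $\lambda_{\min}(\breve{\mathbf H})$. The regret bound is trivial unless $\nu^2\log(1/\delta)\le T$ and $\lambda\le TL$ (Subsection A.1). So if $K$ and $\nu>0$ are treated as constants, as in the width condition of [8], then $m\ge\mathrm{poly}(T,L,\lambda^{-1})$ suffices. For $\eta$ of the largest permitted order, $J=\widetilde{\mathcal O}(TL/\lambda)$ suffices.

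## 6 Conclusion and Future Direction

The regret bound for R-NeuralUCB follows from one linearization, one confidence bound and one potential sum. The width is still a large polynomial in $T$, and reducing it is a natural next step.

## A Regret Analysis for R-NeuralUCB

**Outline.** Subsection A.1 removes trivial cases and states two lemmas. Subsections A.2 and A.3 deduce the theorem, and Subsections A.4 and A.5 prove the lemmas.

### A.1 Reduction to a linear model

**Trivial cases.** Cauchy–Schwarz, the condition on $S$ and (3) give
$$|v^\top\breve{\mathbf h}|\le S\sqrt{v^\top\Theta v}\qquad\text{for all }v\in\mathbb R^{\breve{\mathcal A}}. \tag{A.1}$$
In particular, $R_t\le\min\{1,S\sqrt L\}$. Also, $\Gamma\ge\log(1+\operatorname{tr}\mathbf H/\lambda)\ge\log(1+TL/\lambda)$.

If $\lambda>TL$, then $\Gamma\ge TL/(2\lambda)$, and $R(T)\le TS\sqrt L\le\sqrt\lambda S\sqrt{2T\Gamma}$. So assume $\lambda\le TL$, which gives $\Gamma\ge\log2$. We may also assume
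$$\nu\sqrt{1+\log(1/\delta)}+\sqrt\lambda S\le\sqrt T,$$
since otherwise $R(T)\le T$ proves the theorem.

Put $t_0=1+2\lambda/(\kappa^2L)$. The rounds $t<t_0$ cost at most
$$1+\min\{T,t_0-1\}\,S\sqrt L\le1+S\sqrt{2\lambda T}/\kappa,$$
which is within the first term of the theorem.

**Good events.** Below, $P$ denotes a factor of size $N^{\mathcal O(1)}$ that may change from line to line. We have $\lambda,\nu,S\le P$. Set $\varepsilon=N^{-c}$, where $c$ is a constant large enough relative to the exponents in these factors, none of which depends on $c$. The constant $c_0$ is chosen after $c$.

Write $\phi(x)=\phi(x;\theta_0)$ and $\phi_\tau=\phi(x_\tau)$. Let $\rho=3\sqrt{T^3/\lambda}$ and $\mathcal B=\{\theta:\sqrt m\|\theta-\theta_0\|\le3\rho\}$. By Appendix C, with probability at least $1-\delta/3$, all candidate arms $x,x'$ and all $\theta\in\mathcal B$ satisfy
$$|\langle\phi(x),\phi(x')\rangle-\Theta(x,x')|\le\varepsilon,\qquad \|\phi(x;\theta)-\phi(x)\|\le\varepsilon. \tag{A.2}$$
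Thus $L/2\le\|\phi(x)\|^2\le2L$. Moreover, all $|\xi_t|\le2T$, except with probability at most $2Te^{-2T^2/\nu^2}\le2Te^{-2T}\delta\le\delta/3$. In that case $|r_t|,|\widetilde r_t|\le3T$. We work on these two events.

**The linear score.** Define
$$A_t(w)=\lambda I+\sum_{\tau<t}w_\tau\phi_\tau\phi_\tau^\top,\qquad D_t(w)=\det(A_t(w)/\lambda).$$
For a round $t$ and a candidate $x$, abbreviate $w=w(x)$, $A=A_t(w)$ and $D=D_t(w)$. The ridge coefficients and the bonus are
$$\ell_\tau=w_\tau\,\phi(x)^\top A^{-1}\phi_\tau,\qquad B_t(x)=\zeta\big(\nu\sqrt{\log D-2\log\delta}+\sqrt\lambda S\big)\|\phi(x)\|_{A^{-1}} .$$
The clean linear score and the effect of the corruptions are
$$V_t(x)=\sum_{\tau<t}\ell_\tau\widetilde r_\tau+B_t(x),\qquad E_t(x)=\sum_{\tau<t}\ell_\tau c_\tau .$$

**Lemma A.1** (Linearization). *Every trained network, corrupted or clean, lies in $\mathcal B$. For every $t$ and $x\in\mathcal X_t$:*

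*(a) For all $\theta\in\mathcal B$ and $w\in[0,1]^{t-1}$, the norms $\|\phi(x;\theta)\|_{\Sigma_t(w)^{-1}}$ and $\|\phi(x)\|_{A_t(w)^{-1}}$ are within a factor $2$ of each other.*

*(b) $|\widetilde U_t(x)-V_t(x)|\le1/T$ and $|U_t(x)-V_t(x)-E_t(x)|\le1/T$.*

**Lemma A.2** (Confidence bound). *Outside a further event of probability at most $\delta/3$, all $t\ge t_0$ and $x\in\mathcal X_t\cap\breve{\mathcal A}$ satisfy*
$$\Big|\sum_{\tau<t}\ell_\tau\widetilde r_\tau-h(x)\Big|\le B_t(x)+\frac1T .$$

### A.2 Bounding the single-round regret

Let $t\ge t_0$. Since $\widetilde x_t$ maximizes $\widetilde U_t$ and $x_t$ maximizes $U_t$, the two lemmas give
$$\begin{aligned}h(x_t^*)&\le V_t(x_t^*)+\tfrac1T\le V_t(\widetilde x_t)+\tfrac3T\le V_t(x_t)+E_t(x_t)-E_t(\widetilde x_t)+\tfrac5T\\&\le h(x_t)+2B_t(x_t)+|E_t(x_t)|+|E_t(\widetilde x_t)|+\tfrac6T.\end{aligned} \tag{A.3}$$

Put $z_t=\|\phi_t\|_{A_t(1)^{-1}}$. Lemma A.1(a) gives $\mu_t\le2z_t$. All weights are at least $\kappa^2$, so $A\succeq A_t(\kappa^2)\succeq A_\tau(\kappa^2)$ for $\tau<t$. For $x\in\{x_t,\widetilde x_t\}$, Cauchy–Schwarz, Lemma A.1(a) and (2) yield
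$$|\ell_\tau|\le4w_\tau s_t(x)g_\tau=4\mu_t^2\min\{\alpha_t,\mathsf{frac}_{\tau,t}(x)^{-1}\}\le16z_t^2\min\{\alpha,\beta^{-1}\}. \tag{A.4}$$
Next, $A\succeq\kappa^2A_t(1)$ gives $B_t(x_t)\le\gamma z_t/\kappa$, where
$$\gamma=\zeta\big(\nu\sqrt{\log D_{T+1}(1)-2\log\delta}+\sqrt\lambda S\big)\ge1 .$$
With $\bar z_t=\min\{1,z_t\}$, we conclude that
$$R_t\le\frac{2\gamma}\kappa\,\bar z_t+32\,C\min\{\alpha,\beta^{-1}\}\,\bar z_t^2+\frac6T. \tag{A.5}$$
This follows from (A.3) and (A.4) when $z_t\le1$, and from $R_t\le1$ otherwise.

### A.3 Bounding the cumulative regret (Proof of Theorem 5.2)

Let $\mathbf H'$ be the principal submatrix of $\mathbf H$ on the played arms. By (A.2) and (3), the Gram matrix of $\phi_1,\dots,\phi_T$ is at most $2\mathbf H'+T\varepsilon I$. Hence
$$\log D_{T+1}(1)\le2\log\det(I+\mathbf H'/\lambda)+T^2\varepsilon/\lambda\le3\Gamma .$$
The matrix determinant lemma gives $D_{T+1}(1)=\prod_t(1+z_t^2)$. Since $\bar z_t^2\le2\log(1+z_t^2)$, we get $\sum_t\bar z_t^2\le6\Gamma$. Summing (A.5) and using Cauchy–Schwarz,
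$$\sum_{t\ge t_0}R_t\le\frac{2\zeta}\kappa\big(\nu\sqrt{3\Gamma-2\log\delta}+\sqrt\lambda S\big)\sqrt{6T\Gamma}+192\,C\,\Gamma\min\{\alpha,\beta^{-1}\}+6 .$$
The first term absorbs the constant $6$. The three excluded events have total probability at most $\delta$. $\square$

### A.4 Comparing the network with ridge regression (Proof of Lemma A.1)

**Predictions.** Fix any weights $w\in[0,1]^{t-1}$ and labels $|y_\tau|\le3T$. Let $A=A_t(w)$ and $\hat u=A^{-1}\sum_\tau w_\tau y_\tau\phi_\tau$. Comparing the ridge objective at $\hat u$ and at $0$ gives $\lambda\|\hat u\|^2\le\sum_\tau y_\tau^2$, so $\|\hat u\|\le\rho$.

Use the coordinate $u=\sqrt m(\theta-\theta_0)$. The function $f(x;\theta)-\langle\phi(x),u\rangle$ is locally Lipschitz and vanishes at $u=0$. By (A.2), its gradient in $u$ has norm at most $\varepsilon$ almost everywhere in $\mathcal B$. Therefore
$$|f(x;\theta)-\langle\phi(x),u\rangle|\le3\rho\varepsilon\qquad\text{on }\mathcal B. \tag{A.6}$$
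A GD step subtracts from $u$ the following vector, multiplied by $\eta m$:
$$\sum_{\tau<t}w_\tau\big(f(x_\tau;\theta)-y_\tau\big)\phi(x_\tau;\theta)+\lambda u=A(u-\hat u)+e .$$
By (A.2) and (A.6), $\|e\|\le P\varepsilon$ on $\mathcal B$. Since $\lambda I\preceq A\preceq(\lambda+2TL)I$, we have $\|I-\eta mA\|\le1-\eta m\lambda$. By induction on $j$, the iterates stay in $\mathcal B$ and satisfy
$$\|u_j-\hat u\|\le(1-\eta m\lambda)^j\rho+P\varepsilon/\lambda\le2\rho .$$
The choice of $J$ gives $\|u_J-\hat u\|\le P\varepsilon$. By (A.6), the trained prediction at $x$ is within $P\varepsilon$ of $\langle\phi(x),\hat u\rangle=\sum_\tau\ell_\tau y_\tau$.

**Bonuses.** Let $\Sigma$ be $\Sigma_t(w)$ or its corruption-free analogue. All its gradients are evaluated in $\mathcal B$. By (A.2), the matrix $A^{-1/2}\Sigma A^{-1/2}-I$ has trace norm at most $P\varepsilon$. For $\theta\in\mathcal B$, we also have $\|\phi(x;\theta)-\phi(x)\|_{A^{-1}}\le\varepsilon/\sqrt\lambda$, while $\|\phi(x)\|_{A^{-1}}\ge(\lambda+2TL)^{-1/2}$. It follows that
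$$|\log\det\Sigma-\log\det A|\le P\varepsilon,\qquad \left|\frac{\|\phi(x;\theta)\|_{\Sigma^{-1}}}{\|\phi(x)\|_{A^{-1}}}-1\right|\le P\varepsilon .$$
This proves (a). Since $\log D\le2TL/\lambda$ and $\nu^2\log(1/\delta)\le T$, it also shows that the bonus of either model is within $P\sqrt\varepsilon$ of $B_t(x)$. Taking $y=\widetilde r$ and $y=r$ proves (b). $\square$

### A.5 Deriving the confidence bound (Proof of Lemma A.2)

**Bias.** Let $v=\mathbf 1_x-\sum_\tau\ell_\tau\mathbf 1_{x_\tau}\in\mathbb R^{\breve{\mathcal A}}$, so that $\|v\|_1\le1+2TL/\lambda$. The corresponding combination of features is
$$\phi(x)-\sum_\tau\ell_\tau\phi_\tau=\lambda A^{-1}\phi(x).$$
By (A.1), (A.2) and $A\succeq\lambda I$,
$$\Big|h(x)-\sum_\tau\ell_\tau h(x_\tau)\Big|\le S\sqrt{\|\lambda A^{-1}\phi(x)\|^2+\varepsilon\|v\|_1^2}\le\sqrt\lambda S\,\|\phi(x)\|_{A^{-1}}+\frac1T. \tag{A.7}$$

**Noise.** If $\nu=0$, we are done. Otherwise, for any $w\in[0,1]^{t-1}$, put $Y_t(w)=\sum_{\tau<t}w_\tau\xi_\tau\phi_\tau$ and
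$$\begin{aligned}M_t(w)&=\mathbb E_{u\sim\mathcal N(0,I/\lambda)}\exp\Big(\sum_{\tau<t}w_\tau\Big[\frac{\xi_\tau\langle u,\phi_\tau\rangle}\nu-\frac{\langle u,\phi_\tau\rangle^2}2\Big]\Big)\\&=D_t(w)^{-1/2}\exp\Big(\frac{\|Y_t(w)\|^2_{A_t(w)^{-1}}}{2\nu^2}\Big).\end{aligned}$$
The first expression shows that $M_t$ is convex in $w$. The second is the value of the Gaussian integral.

For a fixed threshold $q>0$, let $w^q_\tau=\mathbf 1\{g_\tau\le q\}$. This indicator is determined before $\xi_\tau$ is drawn, so sub-Gaussianity makes $M_t(w^q)$ a nonnegative supermartingale starting at $1$. With $G=\sqrt{8L/\lambda}$, the same holds for the mixture
$$Z_t=\int_0^\infty M_t(w^q)\,\frac{G\,dq}{(G+q)^2}.$$
By Ville's maximal inequality, $\sup_tZ_t\le3/\delta$ with probability at least $1-\delta/3$.

On this event, fix $t\ge t_0$ and $x$, and return to $w=w(x)$. We have $D\ge1+\kappa^2(t-1)L/(2\lambda)\ge2$. Since $\lambda I\preceq A_\tau(\kappa^2)\preceq A\preceq\lambda DI$, Lemma A.1(a) gives
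$$\frac G{8\sqrt D}\le g_\tau\le G\qquad(\tau<t).$$
By (2), $w_\tau=\min\{1,a/g_\tau\}$ for some $a>0$ that does not depend on $\tau$. We may take $a\le G$ without changing the weights. Thus $w$ is an average of threshold vectors:
$$w=\int_a^\infty w^q\,\frac{a\,dq}{q^2},\qquad \int_a^\infty\frac{a\,dq}{q^2}=1 .$$
If $q<G/(8\sqrt D)$, then $w^q=0$ and $M_t(w^q)=1$. For every other $q$, we have $a/q^2\le81D\cdot G/(G+q)^2$. Jensen's inequality now gives
$$M_t(w)\le1+81DZ_t\le244D/\delta\le D^9/\delta .$$
Hence $\|Y_t(w)\|^2_{A^{-1}}\le\nu^2(19\log D-2\log\delta)$, and
$$\Big|\sum_\tau\ell_\tau\xi_\tau\Big|=|\phi(x)^\top A^{-1}Y_t(w)|\le5\nu\sqrt{\log D-2\log\delta}\;\|\phi(x)\|_{A^{-1}} .$$
Adding (A.7) proves the lemma. $\square$

## B Complementary Discussion on the Factor $\kappa^2$

This appendix justifies the last sentence of Remark 5.3. It is not used in the proof of Theorem 5.2.

**Proposition B.1.** *Let $L=2$, $K=3$, $\lambda=1$, $\nu=0$, and let $S$ be a suitable constant. For all large $n$, there is an instance with $\kappa=n^{-3}$ and $T=n^{20}$ that satisfies the hypotheses of Theorem 5.2 and for which, on the event (A.2),*
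$$R(T)=\Omega(n^{16}),\qquad \sqrt{T\Gamma}/\kappa+C\Gamma\kappa^2/\beta=\mathcal O(n^{15}\log n).$$

**Proof.** Put $\Delta=n^{-4}$. Choose arms $y_j=(\bar y_j,1,\bar y_j,1)/2$ for $j=1,2,3$, with $\bar y_3$ orthogonal to $\bar y_1$ and $\bar y_2$. By continuity, we can arrange $\Theta(y_1,y_2)=2-\Delta^2/2$.

Let $k_j$ be the feature vector of $y_j$ for the kernel $\Theta$. The unit vector $(k_2-k_1)/\Delta$ has inner products $-\Delta/2$ with $k_1$ and $0$ with $k_3$. Also, $\langle k_1,k_3\rangle$ is a constant in $(0,2)$. So the Gram matrix of $k_1,k_3,(k_2-k_1)/\Delta$ tends to a positive definite limit. Since $\varepsilon\le1/T$, the same is true with $\phi(y_j)$ in place of $k_j$.

Let $h^\pm$ take the values $(\frac12,\frac12\pm\Delta,0)$ on $(y_1,y_2,y_3)$. As linear functionals, they take the values $(\frac12,0,\pm1)$ on the basis above. By (3), both satisfy the norm condition with a constant $S\ge1$. The true reward is $h^+$, and the adversary reports $h^-$.

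Each of the first $T_0=n^{15}+n^8+n^9$ rounds offers three copies of one arm: $y_1$ for $n^{15}$ rounds, then $y_3$ for $n^8$ rounds, then $y_2$ for $n^9$ rounds. Later rounds offer all three arms. We show by induction that $x_t=y_1$ and $\widetilde x_t=y_2$ for every $t>T_0$.

If the past pulls of an arm $y$ have total weight $W$, then $\|\phi(y)\|_{A_t(w)^{-1}}\le W^{-1/2}$. After the first block, Lemma A.1(a) therefore gives
$$s_\tau(y_1)=\mathcal O(n^{-9/2}),\qquad s_\tau(y_2)=\mathcal O(n^{-9/2}+\Delta)=\mathcal O(\Delta).$$
There is a vector $u$ of bounded norm, orthogonal to $\phi(y_1)$ and $\phi(y_2)$, with $\langle u,\phi(y_3)\rangle=1$. By the induction hypothesis, $\|u\|^2_{A_t(\kappa^2)}=\mathcal O(1)+\kappa^2n^8=\mathcal O(n^2)$. Cauchy–Schwarz then gives $s_t(y_3)=\Omega(1/n)$.

Since $w_1(y_3)\ge\kappa^2$, we get $\alpha_t\mu_t^2\ge\kappa^2g_1s_t(y_3)=\Omega(n^{-7})$. In the model for $y_2$, every past pull of $y_2$ thus has weight $\min\{1,\Omega(n^{-7}/\Delta^2)\}=1$. The arms $y_1,y_2,y_3$ consequently have total weights at least $n^9,n^9,n^2$ in their own models. So $B_t(y_1)$ and $B_t(y_2)$ are $o(\Delta)$, and $B_t(y_3)=o(1)$.

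Apply Lemmas A.1 and A.2 to $h^+$, and also to $h^-$, for which the same run is uncorrupted. Without noise, they hold throughout the event (A.2). They give $|\widetilde U_t-h^+|\le2B_t+2/T$ and $|U_t-h^-|\le2B_t+2/T$, which completes the induction.

It follows that $R(T)\ge\Delta(T-T_0)=\Omega(n^{16})$ and $C=2\Delta n^9=2n^5$. Since $\mathbf H$ has rank $3$, we have $\Gamma=\mathcal O(\log n)$. Finally, $\mu_t^2=\Omega(1/t)$ and all $s_t(x)=\mathcal O(1)$, so the bounds above give $\beta^{-1}=\mathcal O(T_0+T\Delta)=\mathcal O(n^{16})$. Substitution proves the claim. $\square$

## C Lemmas for Over-parameterized Networks

The following two published estimates give (A.2). Both are also used in [8]. Neither involves training, weights or rewards.

**Lemma C.1** ([3, Theorem 3.1]). *For fixed contexts $x,x'$ and $m\ge\Omega(L^{10}\varepsilon^{-4}\log(L/\delta'))$, with probability at least $1-\delta'$,*
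$$|\langle\phi(x),\phi(x')\rangle-\Theta(x,x')|\le\varepsilon .$$

The theorem in [3] concerns independent weights, and it transfers exactly to the block initialization. Write $x=(p_0,p_0)/\sqrt2$ and $p_l=\sigma(\Lambda_lp_{l-1})$. Let $b_l$ be the gradient of $\Lambda_Lp_{L-1}$ with respect to $\Lambda_lp_{l-1}$. The layer blocks of $\phi(x)$ are $(b_l,-b_l)(p_{l-1},p_{l-1})^\top/\sqrt2$ for $l<L$, and $(p_{L-1},p_{L-1})/\sqrt2$ for $l=L$. For the network of [3] with width $m/2$ and input $p_0$, the gradient blocks are $\sqrt2\,b_lp_{l-1}^\top$ and $p_{L-1}$. The two feature maps have the same inner products.

**Lemma C.2** ([2, Theorem 5], as stated for this network in [11, Appendix B]). *There are absolute constants $C_1,C_2,C_3>0$ with the following property. If*
$$C_1(mL)^{-3/2}\log^{3/2}(3TK/\delta')\le\omega\le C_2L^{-9/2}\log^{-3}m,$$
*then with probability at least $1-\delta'$, all $TK$ contexts $x$ and all $\theta$ with $\|\theta-\theta_0\|\le\omega$ satisfy*
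$$\|\phi(x;\theta)-\phi(x)\|\le C_3\sqrt{\log m}\;\omega^{1/3}L^3\|\phi(x)\| .$$

Apply Lemma C.1 to all pairs of contexts with $\delta'=\delta/(6T^2K^2)$. Apply Lemma C.2 with $\delta'=\delta/6$ and $\omega=m^{-1/4}$. For large $c_0$, the hypotheses of both lemmas hold, $\omega\ge3\rho/\sqrt m$, and the last bound is at most $\varepsilon$. Hence (A.2) holds with probability at least $1-\delta/3$.
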